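# Inferring One Absent Incentive from Others Is Undecidable in Single-Decision Causal Influence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graphical criteria of Everitt, Ortega, Barnes and Legg tell whether a causal influence diagram permits an incentive to observe a node or to intervene on it. They can raise false alarms. A natural remedy is to supplement the graph with an *audit*: a list of incentives known to be absent, for agents that share the environment and differ only in their information links. We prove that it is undecidable whether an audit rules out a further incentive. This holds with one decision, one utility node and a fixed number of agents. As in the original criteria, domains are finite but unbounded, and an absent incentive has value exactly zero. No algorithm can even distinguish an incentive that must vanish from one that can be worth almost the whole utility range. The audits in our proof mention both kinds of incentive. For audits that mention only observation incentives, in diagrams with one utility node, we give a complete polynomial-time criterion.

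## 1 Introduction

An agent may gain from observing a variable in its environment, or from changing the mechanism that produces it. Everitt et al. (2019) characterized the single-decision graphs in which each gain is possible. Their criteria are exact when nothing but the graph is known. The first limitation they list is that a permitted incentive need not occur in the actual environment.

A designer often knows more than the graph. She may know that an extra sensor did not help an earlier agent, or that a tracker is already as good as its hardware allows. These facts can be stated in the language of the criteria, since each says that some incentive is absent. How far can they improve the criteria?

> **Main result 1 (Undecidability).** *There is a constant $c$ for which the following problem is undecidable. The input is a graph with one decision and one utility node, and a list of observation and intervention incentives that are absent under at most $c$ choices of information links. The question is whether a given further incentive is absent in every finite parameterization consistent with the list (Theorem 4).*

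The further incentive may be of either kind. The valid conclusions have no complete effective proof system, and counterexamples can need uncomputably large domains. The obstacle comes from statements about intervention:

> **Main result 2 (Observation audits).** *If the graph has one utility node and the list mentions only observation incentives, then a polynomial-time graphical criterion decides the question for both kinds of incentive (Theorem 7).*

**Outline.** Section 2 gives background. Section 3 presents the undecidability theorem, and Section 4 the criterion for observation audits. Sections 5–7 discuss related work, limitations and conclusions. Proofs are in Appendix A.

## 2 Background

### 2.1 Causal Influence Diagrams

We use the model of Everitt et al. (2019). A causal influence diagram is a directed acyclic graph of chance, decision and utility nodes. A *parameterization* gives each node a finite domain, and each non-decision node a distribution conditional on its parents. Utilities are real-valued. A *soft intervention* on a non-decision node replaces its conditional distribution, keeping its domain and parents.

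A parameterization says nothing about what the decision observes, so agents with different information links can share it.

**Definition 1 (Designs and incentives).** An *environment graph* $G$ has one decision $D$ without parents, and one utility node $U$, which is a childless descendant of $D$. A *design* is a set $\mathbf Z$ of nodes that are neither $D$ nor its descendants.

Fix a parameterization. Let $V(\mathbf Z)$ be the optimal expected utility when $D$ observes $\mathbf Z$. Let $V(\mathbf Z;X)$ be the optimum when the agent also chooses a soft intervention on $X$.

- The *observation incentive* $\mathrm{Obs}(X\mid\mathbf Z)$ is present if $V(\mathbf Z\cup\{X\})>V(\mathbf Z\setminus\{X\})$. Here $\{X\}$ must be a design.
- The *intervention incentive* $\mathrm{Int}(X\mid\mathbf Z)$ is present if $V(\mathbf Z;X)>V(\mathbf Z)$. Here $X\ne D$.

The *size* of an incentive is the difference between the two sides.

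These are the original definitions, applied to $G$ with information links from $\mathbf Z$. We write $\mathrm{An}$ and $\mathrm{De}$ for ancestors and descendants in $G$, including the nodes themselves. One random variable *determines* another if the second is almost surely a function of the first. We use the fact that d-separation implies conditional independence (Verma and Pearl, 1988).

### 2.2 Finite Quotients of Groups

A word $w$ in the generators of a group *survives* if some homomorphism to a finite group maps it to a non-identity element.

**Theorem 2 (Slobodskoi, 1981; see Bridson and Wilton, 2015, Theorem 2.1).** *There is a finitely presented group $\Gamma$ for which no algorithm decides whether a given word survives.*

We fix such a group throughout.

## 3 Audits of Both Kinds of Incentive

### 3.1 Introductory Example

In the fitness tracker example of Everitt et al., physical activity $S$ causes a step count $T$. Fitness $U$ depends on $S$ and on a recommendation $D$.

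Suppose that the tracker has at least two possible readings but is useless, so that $V(\{T\})=V(\emptyset)$. Suppose also that physical activity is worth knowing. Then the default recommendation is wrong for some activity level $s$. The agent would gain by reprogramming the tracker to report whether $S=s$.

So when something valuable remains unreported, the absence of an intervention incentive says that a sensor has no reading to spare. This bounds the size of its domain. The absence of an observation incentive can say that certain readings suffice to recover a variable. Together, the two kinds of statement can specify a coding problem.

### 3.2 Definition and Main Theorem

**Definition 3 (Audit).** An *audit* of $G$ is a finite set of statements of the forms "no $\mathrm{Obs}(X\mid\mathbf Z)$" and "no $\mathrm{Int}(X\mid\mathbf Z)$". A parameterization *passes* the audit if it makes every statement true. A further incentive, the *query*, is *compatible* with the audit if it is present in some passing parameterization.

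The original criteria decide compatibility with the empty audit.

**Theorem 4 (Undecidability).** *There are a constant $c$ and an algorithm with the following property. Given a word $w$ in the generators of $\Gamma$, the algorithm outputs an environment graph, an audit mentioning at most $c$ designs, an observation query and an intervention query, such that:*

1. *If $w$ does not survive, neither query is compatible with the audit.*
2. *If $w$ survives, then for every $\varepsilon>0$ some passing parameterization with $U\in\{0,1\}$ gives both queries size at least $1-\varepsilon$.*

*No node named in an intervention statement or in the intervention query has a directed path to $U$ in the environment graph.*

**Corollary 5.** *For either kind of query, and audits mentioning at most $c$ designs:*

1. *Compatibility is undecidable, and the incompatible instances are not recursively enumerable.*
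2. *No computable function of the instance bounds the domain sizes needed to witness compatibility.*
3. *For utilities in $[0,1]$, no algorithm computes the supremum of the query's size over passing parameterizations with additive error less than $1/2$.*

### 3.3 How to Interpret the Theorem

Any sound algorithm for certifying that an incentive is absent must fail to certify some valid instances. By part 3 of the corollary, asking only for a rough numerical bound does not help.

The last sentence of Theorem 4 locates the difficulty. Every intervention involved can affect utility only by changing what the agent learns. Everitt et al. call such incentives *indirect*, or incentives *for information*. Their interaction with observation incentives is enough for undecidability.

The proof has two stages. We first express survival of $w$ by constraints on functions of independent sources, with each source in boundedly many constraints. We then enforce these constraints by an audit. Constraints on disjoint sets of sources can be checked by the same agent, which keeps the number of designs fixed.

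## 4 Audits of Observation Incentives Alone

### 4.1 Introductory Example

Add the tracker's firmware as a parent of $T$. The graph permits an intervention incentive on the firmware in the design $\{T\}$. Now suppose an audit finds no $\mathrm{Obs}(S\mid\{T\})$. No firmware can be better than observing $S$, and observing $S$ is no better than the present tracker. So the intervention incentive is absent.

For observation audits, chains of comparisons like this one give all valid conclusions.

### 4.2 Definition and Graphical Criterion

**Definition 6 (Comparison graph).** Write $\mathbf Z\preceq\mathbf Z'$ if $\mathbf Z\setminus\mathbf Z'$ is d-separated from $U$ in $G$ by
$$\{D\}\cup\bigl(\mathbf Z'\cap\mathrm{An}(\mathbf Z\cup\{U\})\bigr).$$

Given an observation audit and a query, the *comparison graph* has these vertices:

- $\mathbf Z\cup\{X\}$ and $\mathbf Z\setminus\{X\}$, for each $\mathrm{Obs}(X\mid\mathbf Z)$ in the audit or query;
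- $\mathbf Z$, if the query is $\mathrm{Int}(X\mid\mathbf Z)$.

It has an arc $\mathbf Z\to\mathbf Z'$ whenever $\mathbf Z\preceq\mathbf Z'$. It also has an arc $\mathbf Z\cup\{X\}\to\mathbf Z\setminus\{X\}$ for each audit statement.

**Theorem 7 (Criterion for observation audits).** *Let an audit of an environment graph contain only observation statements.*

1. *$\mathrm{Obs}(X\mid\mathbf Z)$ is compatible if and only if $\mathbf Z\setminus\{X\}$ is not reachable from $\mathbf Z\cup\{X\}$ in the comparison graph.*
2. *$\mathrm{Int}(X\mid\mathbf Z)$ is compatible if and only if $X\in\mathrm{An}(U)$, or $\mathbf Z$ is not reachable from any vertex $\mathbf Z'$ with $\mathbf Z\preceq\mathbf Z'\setminus\mathrm{De}(X)$.*

Applying the criterion takes quadratically many d-separation tests and one graph search.

## 5 Related Work

### 5.1 Incentive Criteria

Everitt et al. (2021) refined the single-decision theory and added further incentive concepts. Van Merwijk et al. (2022) gave a complete value-of-information criterion for soluble diagrams with several decisions. Carey et al. (2024) studied the insoluble case. These works ask whether a graph permits one incentive. To our knowledge, the decidability of implications between observation and intervention incentives has not been studied.

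Poh and Horvitz (1996) derived inequalities between values of information from d-separation. Gilboa and Lehrer (1991) characterized value-of-information functions without graphical constraints. Theorem 7 is in this tradition, and its proof adapts the parity construction of Everitt et al. (2019). Its role here is to show where the undecidability comes from.

### 5.2 Undecidable Implication Problems

The closest results are those of Li (2023) and Kühne and Yashfe (2022), who proved that conditional independence implication is undecidable. Both reduce from word problems. We borrow their idea of representing a group element $g$ by a variable of the form $\omega_u g+\omega_v$. Lemma 9 is a bounded-degree variant of their encodings, and we prove it directly.

Their theorems do not apply to audits as they stand. A variable can have no value of information while being strongly dependent on the utility, and the utility function is itself unknown. Indeed, Theorem 7 shows that observation statements alone are tractable. Our main step is to extract exact coding constraints from the optimality of sensors. It starts from a familiar fact of quantization theory: an optimal quantizer uses all its levels unless it is already perfect (see Graf and Luschgy, 2000).

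## 6 Limitations and Future Work

- We have not computed or optimized $c$. Decidability remains open when the audit and query concern a single design.
- Our audits use both kinds of statement. Audits with only intervention statements remain open.
- The proof uses exact absence of incentives, and does not cover audits that only bound their sizes.
- Domain sizes are not given. If they are, compatibility is decidable (Appendix A.5).
- Theorem 7 is proved only for one utility node.

## 7 Conclusions

The single-decision criteria extend to use any knowledge of absent observation incentives, at least for one utility node. No algorithmic extension remains complete once absent intervention incentives are also admitted. This limit already appears with one decision and a fixed number of agents.

## A Proofs

### A.1 From Words to Local Systems

**Definition 8 (Local system).** A *local system* has finitely many *sources*, *variables* and *tests*.

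- Each variable $Y$ has a nonempty set of sources $N(Y)$, its *scope*. One distinguished variable $R$ has a singleton scope $\{v_0\}$.
- A test $(\mathbf I,Y)$ consists of a set of variables $\mathbf I$ and a *target* $Y\notin\mathbf I$. It is either a *determination test* or a *freedom test*. In a freedom test, every scope in $\mathbf I$ is contained in $N(Y)$.
- Every variable is the target of some test.

The *footprint* of a test is the union of the scopes of its variables, including the target. A *coloring* partitions the tests into classes, with pairwise disjoint footprints within each class.

A *solution* assigns a finite nonempty set $\Omega_v$ to each source. It realizes each variable as a function on $\Omega=\prod_v\Omega_v$ that depends only on its scope. In a determination test, $Y$ must be a function of $\mathbf I$. In a freedom test, every value taken by $Y$ must occur with every value taken by $\mathbf I$.

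A solution is *nontrivial* if $R$ is not constant. It is *linear* if all $\Omega_v$ equal one finite $\mathbb F_2$-vector space $H$ and all variables are linear maps into $H$.

**Lemma 9.** *There is a constant $c_0$ such that from $w$ one can compute a local system, colored with at most $c_0$ classes, with these properties. If the system has a nontrivial solution, then $w$ survives. If $w$ survives, then the system has a nontrivial linear solution.*

*Proof.* **The complex.** Fix a finite connected two-dimensional simplicial complex $M_0$ with $\pi_1(M_0,x_0)\cong\Gamma$, and an edge loop for each generator. Attach a pendant edge $x_0x_*$. Represent $w$ by a closed edge walk $x_0,x_1,\dots,x_\ell=x_0$ that avoids $x_*$, with $\ell\ge1$.

Let $M$ be the 2-skeleton of $M_0\times[0,\ell]$. Its vertices are the pairs $(x,j)$ with $j\in\{0,\dots,\ell\}$, and its faces are triangles and squares. Put $v_0=(x_0,0)$. Projection identifies $\pi_1(M,v_0)$ with $\Gamma$. The closed walk
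$$\lambda:\ (x_0,0),(x_1,0),(x_1,1),(x_2,1),\dots,(x_\ell,\ell),(x_*,\ell),(x_*,\ell-1),\dots,(x_*,0),(x_0,0)$$
is a simple cycle representing $w$.

**The system.** The sources are the vertices of $M$. The variables are $R$, a variable $Q_v$ with scope $\{v\}$ for each vertex, and a variable $\Delta_e$ with scope $\{u,v\}$ for each edge $e=uv$. The tests are:

- (T1) For each edge $e=uv$, each of $Q_u,Q_v,\Delta_e$ is determined by the other two.
- (T2) For each edge $e=uv$, $\Delta_e$ is free given $Q_u$, and free given $Q_v$.
- (T3) For each face, each of its edge variables is determined by its other edge variables.
- (T4) $R$ is determined by $Q_{v_0}$.
- (T5) $R$ is determined by the edge variables of $\lambda$.

Give (T5) its own class. Every other footprint has at most four sources. The number of footprints containing any one source is bounded in terms of $M_0$ alone. Greedy coloring therefore uses a number of classes bounded independently of $w$.

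**From a solution to a finite quotient.** Take a nontrivial solution. Fix a point $\omega\in\Omega$, and put $\delta_e=\Delta_e(\omega)$.

By (T1), $\Delta_e$ is a function of $(Q_u,Q_v)$. For each value of $Q_u$, some value of $Q_v$ gives $\Delta_e=\delta_e$ by (T2), and it is unique by (T1). The same holds with $u$ and $v$ exchanged. This defines mutually inverse bijections $\varphi_{uv}$ and $\varphi_{vu}$ between the ranges of $Q_u$ and $Q_v$.

Choose any value at one vertex of a face. Transport it by these bijections along all but the last edge of the face. The vertices are distinct, so some point of $\Omega$ realizes all the transported values. At that point $\Delta_e=\delta_e$ on all but the last edge. By (T3), equality holds on the last edge too. Thus transport around every face is the identity, and the bijections define an action of $\pi_1(M,v_0)$ on the finite range of $Q_{v_0}$.

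Suppose $w$ acts trivially. Since $\lambda$ is simple, every value of $Q_{v_0}$ then occurs at a point where $\Delta_e=\delta_e$ on all of $\lambda$. By (T5), $R=R(\omega)$ at that point. By (T4), $R$ is constant, a contradiction. So $w$ survives.

**From a finite quotient to a solution.** Let $\rho:\Gamma\to\Lambda$ be a homomorphism to a finite group with $\rho(w)\ne1$. Using a spanning tree, label the oriented edges by $g_{uv}=g_{vu}^{-1}\in\Lambda$, so that the product along each closed walk at $v_0$ is the image of its homotopy class. The product around each face is then $1$.

Let $H$ be the group algebra $\mathbb F_2[\Lambda]$. Orient each edge and set
$$Q_v=\omega_v,\qquad \Delta_{uv}=\omega_u g_{uv}+\omega_v,\qquad R=\omega_{v_0}(1+\rho(w)).$$
Tests (T1), (T2) and (T4) hold, and $R\ne0$.

Reversing an edge only multiplies its variable on the right by a group element. Along a cycle $u_0,\dots,u_r=u_0$ with label product $g$, telescoping gives
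$$\sum_{i=1}^r\Delta_{u_{i-1}u_i}\,g_{u_iu_{i+1}}\cdots g_{u_{r-1}u_r}=\omega_{u_0}(g+1).$$
For a face the right side is zero, which gives (T3). For $\lambda$ it is $R$, which gives (T5). ∎

### A.2 The Graph and the Audit

Fix a colored local system. For a class $\chi$, let $\mathbf J_\chi$ be the set of its targets and $\mathbf F_\chi$ the set of targets of its freedom tests. Let $\mathbf I_\chi$ be the union of the sets $\mathbf I$ over its tests.

The graph has a node for each variable and a node $C_\chi$ for each class. Call these nodes *sensors*, and list them as $W_1,\dots,W_m$ with $W_m=R$. The full graph is:

| Node | Parents |
|---|---|
| $D$, $S$, $B_1,\dots,B_m$, and $K_v$ for each source $v$ | none |
| $U$ | $S,D$ |
| $T$ | $S$ |
| $A_1$ | $S,B_1$ |
| $A_j$, for $2\le j\le m$ | $B_{j-1},B_j$ |
| a variable $Y=W_j$ | $B_j$, and $K_v$ for $v\in N(Y)$ |
| $C_\chi=W_j$ | $B_j$, $T$, and all $K_v$ |
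| $E$ | $B_m,K_{v_0}$ |

Write $\mathbf A,\mathbf B,\mathbf K$ for the sets of all $A_j$, $B_j$ and $K_v$. Informally, $C_\chi$ encrypts $T$ under a key computed from $\mathbf K$. The chain $S\to A_1\leftarrow B_1\to A_2\leftarrow\cdots$ gives each sensor something further that it could usefully report.

Each class has three *checks*. A check consists of a design and a set of tested sensors in it:

| Check | Design $\mathbf Z$ | Tested sensors |
|---|---|---|
| (i) | $\mathbf K\cup\{C_\chi\}$ | $C_\chi$ |
| (ii) | $\mathbf J_\chi\cup\{C_\chi\}$ | $\mathbf J_\chi$ |
| (iii) | $\mathbf I_\chi\cup\mathbf F_\chi\cup\{C_\chi\}$ | $\mathbf F_\chi$ |

The audit contains "no $\mathrm{Int}(T\mid\{T\})$". For every check it also contains:

- no $\mathrm{Obs}(T\mid\mathbf Z)$;
- no $\mathrm{Obs}(A_1\mid\mathbf Z\cup\mathbf A)$;
- no $\mathrm{Int}(W\mid\mathbf Z\cup\mathbf A)$, for each tested sensor $W$.

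The two queries are
$$\mathrm{Obs}(R\mid\{T,E\}\cup\mathbf A)\qquad\text{and}\qquad\mathrm{Int}(R\mid\{T,R\}\cup\mathbf A).$$

### A.3 Soundness

**Lemma 10.** *If either query is present in a passing parameterization, then the local system has a nontrivial solution.*

*Proof.* Put $u(d,s)=\mathbb E[U\mid d,s]$ and $V_0=V(\{T\})$. Fix an optimal policy $t\mapsto d_t$ for $\{T\}$. We use three facts about the graph:

- Sensors have no children, so intervening on a sensor changes no other chance node.
- $\mathbf K$ is independent of $(S,T,\mathbf A,\mathbf B)$.
- Any design that omits $S$ and $A_1$ is independent of $S$ given $T$, and so has value at most $V_0$.

**Step 1: every $B_j$ is valuable.** Either query implies $|\mathrm{dom}(R)|\ge2$. It also implies that $V(\{T,E,R\}\cup\mathbf A)$ or $V(\{T,R\}\cup\mathbf A;R)$ exceeds $V_0$.

For each $j$, the set $\{T,B_j\}\cup\mathbf A$ d-separates $S$ from $\{E,R\}$. Indeed, among the ancestors of these nodes, every path from $S$ to $\{E,R\}$ follows the chain and has $B_j$ as a fork. This remains true after any intervention on $R$. Hence
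$$V(\{T,B_j\}\cup\mathbf A)>V_0\qquad\text{for every }j.$$
So there are values $t_j,\mathbf a_j,b_j$ and an action $d'_j$ with
$$\gamma_j:=\mathbb E\Bigl[\bigl(u(d'_j,S)-u(d_T,S)\bigr)\,\mathbf 1\{T=t_j,\ \mathbf A=\mathbf a_j,\ B_j=b_j\}\Bigr]>0.$$
In particular, $V(\{S\})>V_0$.

**Step 2: the design of every check determines $T$.** We first claim that every value of $T$ has positive probability, and that no action is optimal for two different values of $T$.

Otherwise there is a non-surjective map $f:\mathrm{dom}(T)\to\mathrm{dom}(T)$ such that a deterministic policy based on $f(T)$ attains $V_0$. Since $V(\{S\})>V_0$, this policy acts suboptimally for $s$ at some pair $(S,T)=(s,t)$ of positive probability. Intervene on $T$ as follows. Simulate its old mechanism, output an unused symbol at the pair $(s,t)$, and otherwise apply $f$. The agent can now exceed $V_0$, contradicting "no $\mathrm{Int}(T\mid\{T\})$". This proves the claim.

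Now let $\mathbf Z$ be the design of a check. The audit gives $V(\mathbf Z)=V(\mathbf Z\cup\{T\})\ge V_0$. Since $\mathbf Z$ is independent of $S$ given $T$, a deterministic optimal policy for $\mathbf Z$ must almost surely choose an action that is optimal for the realized value of $T$. By the claim, this action determines $T$.

**Step 3: tested sensors cannot signal.** Let $W_j$ be tested in a check with design $\mathbf Z$. Say that an intervention on $W_j$ *signals* if afterwards $\mathbf Z$ determines both $T$ and the indicator of an event
$$\Phi\cap\{T=t_j,\ B_j=b_j\},$$
where $\Phi$ is an event of positive probability defined by $\mathbf K$.

After such an intervention, an agent observing $\mathbf Z\cup\mathbf A$ can play $d'_j$ when this event occurs and $\mathbf A=\mathbf a_j$, and play $d_T$ otherwise. This earns $V_0+\gamma_jP(\Phi)$. But the audit gives
$$V(\mathbf Z\cup\mathbf A;W_j)=V(\mathbf Z\cup\mathbf A)=V\bigl((\mathbf Z\cup\mathbf A)\setminus\{A_1\}\bigr)\le V_0.$$
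So no intervention signals.

**Step 4: $C_\chi$ is a keyed permutation of $T$.** Let $k=|\mathrm{dom}(T)|$, and write $C_\chi=W_j$. If $C_\chi$ had more than $k$ values, it could copy $T$, except for using a spare symbol when $(T,B_j)=(t_j,b_j)$. This would signal in check (i). So $|\mathrm{dom}(C_\chi)|\le k$.

Let $\Omega_v$ be the support of $K_v$, so that $\Omega=\prod_v\Omega_v$ is the support of $\mathbf K$. Fix $\omega\in\Omega$. The $k$ supports of $C_\chi$ given $(\mathbf K,T)=(\omega,t)$ are nonempty. They are disjoint, by Step 2 for check (i). They are therefore singletons, and almost surely
$$C_\chi=\sigma(\mathbf K)(T),$$
where each $\sigma(\omega):\mathrm{dom}(T)\to\mathrm{dom}(C_\chi)$ is a bijection. The function $\sigma$ depends on $\chi$.

We next show:

> $(*)$ If $\mathbf Y$ is a set of variables of the local system and $\mathbf Y\cup\{C_\chi\}$ determines $T$, then $\mathbf Y$ determines $\sigma(\mathbf K)$.

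Suppose a value $\mathbf y$ occurs with both $\omega$ and $\omega'$, and $\sigma(\omega)\ne\sigma(\omega')$. Some value $z$ of $C_\chi$ has different preimages under these two bijections. Since $(\mathbf Y,\mathbf K)$ is independent of $T$, both preimages occur with $(\mathbf y,z)$. This is a contradiction.

**Step 5: every variable is a function of its scope.** Fix a class $\chi$ with targets $Y_1,\dots,Y_r$. Their scopes $N_1,\dots,N_r$ are disjoint. Each target has its own parent in $\mathbf B$. So the targets are independent given $\mathbf K$, and the conditional law of $Y_i$ depends only on $K_{N_i}$.

By Step 2 for check (ii) and by $(*)$, the targets determine $\sigma(\mathbf K)$. In particular, $\sigma$ ignores all sources outside $\bigcup_iN_i$.

For a value $\kappa$ of $K_{N_i}$, let $\sigma_i(\kappa)$ be the function $\sigma(\kappa,\cdot)$ of the remaining sources. We make two observations.

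- *$Y_i$ determines $\sigma_i(K_{N_i})$.* Suppose $y$ occurs with both $\kappa$ and $\kappa'$. For any setting $\eta$ of the remaining sources, choose values of the other targets that are possible under $\eta$. The resulting tuple of target values occurs with both $(\kappa,\eta)$ and $(\kappa',\eta)$. Hence $\sigma(\kappa,\eta)=\sigma(\kappa',\eta)$.
- *The $\sigma_i(K_{N_i})$ together determine $\sigma(\mathbf K)$.* To see this, change the blocks $N_i$ one at a time.

Write $Y_i=W_j$, and suppose its domain is larger than the range of $\sigma_i$. Then it could report $\sigma_i(K_{N_i})$, except for using a spare symbol when $(K_{N_i},B_j)=(\kappa,b_j)$, for one fixed $\kappa$ in the support. The design of check (ii) would still determine every $\sigma_{i'}$, hence $\sigma(\mathbf K)$, and hence $T$. This intervention would signal.

So the domain of $Y_i$ is no larger than the range of $\sigma_i$. By the first observation, $Y_i$ and $\sigma_i(K_{N_i})$ therefore determine each other, and $Y_i$ takes every value in its domain.

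Every variable is a target in some class. Thus every variable is almost surely a function on $\Omega$ that depends only on its scope. By Step 1, $R$ is not constant.

**Step 6: determination tests hold.** Let $(\mathbf I,Y_i)$ be such a test in class $\chi$. Suppose $\omega,\omega'\in\Omega$ agree on $\mathbf I$ but differ on $Y_i$. Then $\sigma_i(\omega_{N_i})\ne\sigma_i(\omega'_{N_i})$.

The sources of this test's footprint outside $N_i$ lie in no target scope of the class, so $\sigma$ ignores them. We may therefore give $\omega$ and $\omega'$ common coordinates outside the footprint in such a way that $\sigma(\omega)\ne\sigma(\omega')$.

The two points still agree on $\mathbf I$. They also agree on all variables of the other tests in the class, whose footprints are disjoint from this one. Hence they agree on $\mathbf I_\chi\cup\mathbf F_\chi$. This contradicts Step 2 for check (iii) together with $(*)$.

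**Step 7: freedom tests hold.** Let $(\mathbf I,Y_i)$ be such a test, with $Y_i=W_j$. The variables in $\mathbf I$ are functions of $K_{N_i}$. Suppose a value $y$ of $Y_i$ never occurs with the value $\mathbf I(\kappa)$, for some $\kappa$ in the support.

Intervene so that $Y_i$ outputs $y$ when $(K_{N_i},B_j)=(\kappa,b_j)$, and behaves as before otherwise. The pair $(\mathbf I(\kappa),y)$ now occurs exactly on that event. So the design of check (iii) determines the event and the old value of $Y_i$, and therefore also $T$. This intervention signals, a contradiction.

The functions of Step 5 thus form a nontrivial solution. ∎

### A.4 Completeness

**Lemma 11.** *Suppose the local system has a linear solution in which $R$ takes $q\ge2$ values. Then some passing parameterization with $U\in\{0,1\}$ gives both queries size $1-1/q$.*

*Proof.* Let $H_Y\subseteq H$ be the image of the variable $Y$, and use it as the domain of the node $Y$. Thus $|H_R|=q$. Choose the following independently and uniformly:
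$$S=(S_1,S_2)\in H\times H_R,\qquad K_v\in H,\qquad B_j\in H_R.$$
Each variable is its linear function of $\mathbf K$. Set
$$T=S_1,\qquad A_1=S_2+B_1,\qquad A_j=B_{j-1}+B_j,$$
$$C_\chi=T+\sum_{Y\in\mathbf J_\chi}Y,\qquad E=B_m+R(K_{v_0}).$$
The nodes $T$ and $C_\chi$ have domain $H$. The decision has the same domain as $S$, and $U=\mathbf 1\{D=S\}$.

**Observation statements.** The vector $\mathbf A$ is uniform and independent of $(S,\mathbf K)$. So any design that is a function of $(T,\mathbf K,\mathbf A)$ is independent of $S_2$. If it also determines $T$, its value is exactly $1/q$.

The design of each check determines $\mathbf J_\chi$; in check (iii) this uses the determination tests. It therefore determines $T$. All observation statements follow.

**Intervention statements.** Let $W$ be the node in such a statement, and let $\mathbf O$ be the other observations in its design. We claim that, given $\mathbf O$, the state $S$ is uniform on $q\,|\mathrm{dom}(W)|$ values.

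For $W=T$ and $W=C_\chi$, this holds because $\mathbf O$ is independent of $S$.

Now let $W$ be a tested variable $Y$. It is uniform on $H_Y$ and independent of the other variables in the design. This follows from disjointness of footprints and, in check (iii), from its freedom test. For the latter, the pair $(\mathbf I,Y)$ is a linear map whose image is a product, so it is uniform on that product.

Those other variables determine all the other targets of the class. Hence $\mathbf O$ is equivalent to those variables together with $T+Y$ and $\mathbf A$. Given these, $S$ is uniform on the product of a coset of $H_Y$ with $H_R$. This proves the claim.

An intervention on $W$ leaves the law of $(S,\mathbf O)$ unchanged. For each value of $\mathbf O$, a deterministic policy uses at most $|\mathrm{dom}(W)|$ actions. Its success probability is therefore at most $1/q$, which the design already attains.

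**The queries.** The node $E$ is independent of $(S,\mathbf B)$, so $V(\{T,E\}\cup\mathbf A)=1/q$. Adding $R$ reveals $B_m$. Through $\mathbf A$ this reveals $S_2$, and the value rises to $1$.

Likewise, $V(\{T,R\}\cup\mathbf A)=1/q$, and the intervention $R:=B_m$ raises the value to $1$. ∎

### A.5 Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Apply the construction of Appendix A.2 to the system of Lemma 9. The audit mentions at most $c=6c_0+1$ designs. Neither $T$ nor any sensor has a directed path to $U$.

If either query is compatible, Lemmas 10 and 9 show that $w$ survives. Conversely, if $w$ survives, Lemma 9 gives a nontrivial linear solution. A direct sum of copies of this solution is again a linear solution, so $q$ can be made arbitrarily large. Lemma 11 completes the proof. ∎

*Proof of Corollary 5.* Undecidability and part 3 follow from Theorems 2 and 4, since the supremum in our instances is either $0$ or $1$.

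For fixed domain sizes, each optimal value is a maximum over finitely many deterministic policies and interventions. It is thus a maximum of polynomials in the probabilities and utility values. Compatibility at these sizes is a first-order sentence over the reals, and is decidable (Tarski, 1951).

Enumerating domain sizes shows that the compatible instances are recursively enumerable. If the incompatible instances were too, or if the sizes had a computable bound, compatibility would be decidable. ∎

### A.6 Proof of Theorem 7

**Lemma 12.** *If $\mathbf Z\preceq\mathbf Z'$, then $V(\mathbf Z)\le V(\mathbf Z')$ in every parameterization. Otherwise, there are mechanisms for the chance nodes, ignoring $D$, and a uniform bit $\beta$ such that $\mathbf Z$ determines $\beta$, the parents of $U$ determine $\beta$, and $\beta$ is independent of $\mathbf Z'$.*

*Proof.* Put $\mathbf Z''=\mathbf Z'\cap\mathrm{An}(\mathbf Z\cup\{U\})$. If $\mathbf Z\preceq\mathbf Z'$, then d-separation gives
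$$V(\mathbf Z)\le V(\mathbf Z\cup\mathbf Z'')=V(\mathbf Z'')\le V(\mathbf Z').$$

Otherwise take a path from $\mathbf Z\setminus\mathbf Z'$ to $U$ that is active given $\{D\}\cup\mathbf Z''$. It avoids the root $D$, and all its nodes lie in $\mathrm{An}(\mathbf Z\cup\{U\})$. Its non-colliders, including its first node, therefore avoid all of $\mathbf Z'$.

The colliders split the path into segments. Give these independent uniform bits $\xi_0,\dots,\xi_r$, in order. Each bit is generated at the top of its segment and copied along the segment. The $i$th collider computes $\xi_{i-1}+\xi_i$ modulo $2$, and forwards it along a directed path to $\mathbf Z\cup\{U\}$. Overlapping paths use separate coordinates, and unused nodes are constant.

Let $\beta$ be $\xi_0$ plus the sums forwarded to $\mathbf Z$. By telescoping, it equals $\xi_r$ plus the sums forwarded to $U$. Nodes in $\mathbf Z'$ hold only sums. Flipping every $\xi_i$ preserves these sums and flips $\beta$, so $\beta$ is uniform and independent of $\mathbf Z'$. ∎

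Call this construction the *game* for $(\mathbf Z,\mathbf Z')$.

**Soundness.** In a passing parameterization, $V$ is nondecreasing along every arc of the comparison graph. This proves the "only if" direction of part 1.

For part 2, suppose that $X\notin\mathrm{An}(U)$, that $\mathbf Z\preceq\mathbf Z'\setminus\mathrm{De}(X)$, and that $\mathbf Z$ is reachable from $\mathbf Z'$. Lemma 12 applies after any intervention on $X$. Such an intervention affects neither $U$ nor $\mathbf Z'\setminus\mathrm{De}(X)$ for any fixed decision. Hence
$$V(\mathbf Z;X)\le V(\mathbf Z'\setminus\mathrm{De}(X))\le V(\mathbf Z')\le V(\mathbf Z).$$

**Completeness.** For an intervention query with $X\in\mathrm{An}(U)$, let $X$ be a bit that equals $0$ and is copied to $U$. Every design has value $0$, so the audit passes. An intervention on $X$ earns $1$.

In the remaining cases, let $\mathcal R$ be the set of vertices reachable from $\mathbf Z\cup\{X\}$ in part 1. In part 2, let it be the set reachable from the vertices $\mathbf Z'$ named in the criterion. For every pair of vertices $\mathbf Z_1\in\mathcal R$ and $\mathbf Z_2\notin\mathcal R$, we have $\mathbf Z_1\not\preceq\mathbf Z_2$. Run the games for all these pairs independently, in separate coordinates. Group the games with the same $\mathbf Z_1$ into a *bundle*.

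The agent may abstain and earn $0$. Or it may choose one bundle and guess all its bits, earning $1$ if all are right and $-1$ otherwise. Its choice is copied along a directed path to $U$.

A design in $\mathcal R$ wins its own bundle. For a vertex outside $\mathcal R$, each bundle contains a uniform bit independent of everything it observes, so abstaining is optimal. Thus $V=1$ on $\mathcal R$ and $V=0$ on the other vertices.

The two vertices of each audit statement are joined by arcs in both directions, so they have equal value. Hence the audit passes, and part 1 follows.

For part 2, add one more bundle. For each vertex $\mathbf Z_2\notin\mathcal R$, it contains the game for $(\mathbf Z,\mathbf Z_2\setminus\mathrm{De}(X))$, which exists by the definition of $\mathcal R$. Modify these games so that $X$ outputs a blank symbol, and every descendant of $X$ outputs blank whenever one of its parents does. The bits are unaffected, because $X\notin\mathrm{An}(U)$.

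No vertex outside $\mathcal R$ gains from the new bundle, so all values remain as before. In particular, $V(\mathbf Z)=0$. An intervention that restores the original mechanism of $X$ in these games lets $\mathbf Z$ win the new bundle. Hence $V(\mathbf Z;X)=1$. ∎
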